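# Universality at All but $O(K)$ Eigenvalues in Random Matrix Models with $K$ Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study invariant ensembles of $N\times N$ matrices, and their analogues for any fixed $\beta>0$, whose statistical weight is an arbitrary normalizable function of $\operatorname{tr}M,\dots,\operatorname{tr}M^K$. Consider the joint law of a fixed number of gap ratios at the $i$-th eigenvalue, with no average over $i$. We prove that it is within $\varepsilon$ of the $\mathrm{Sine}_\beta$ law for all but $CK$ values of $i$. The constant depends on $\beta$, $\varepsilon$ and the number of gaps, but not on $N$, $K$ or the weight. Potentials with products of two traces show that the order $K$ is optimal. The limit is identified through Riabov's loop equation characterization of the Hua–Pickrell process.

## 1 Introduction

Wigner and Dyson proposed that the fluctuations of a complicated spectrum are fixed by its symmetry. For a random matrix with weight $e^{-N\operatorname{tr}V(M)}$ and a regular potential this has been confirmed at two scales. At the scale of the level spacing, the bulk statistics are those of the Gaussian ensembles. At large scales, the smoothed two point function of a one-cut model depends on $V$ only through the ends of the spectrum [1, 2].

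Symmetry alone does not force the potential to be a single trace. Iso and Kavalov [3] added products $\operatorname{tr}W_1(M)\operatorname{tr}W_2(M)$ and found that the smoothed correlator then depends on the $W$'s. Its singularity at short distance is unchanged. A weak form of universality therefore remains, which they expected to erode as more products are added. This raises the question studied here: how much of the spectrum can an invariant weight of given complexity drive away from the universal short distance statistics?

We measure complexity by the number of traces on which the weight depends. For $2\le K\le N$, consider the density

$$
\frac1Z\,\Delta(x)^\beta\,F(p_1,\dots,p_K),\qquad \Delta(x)=\prod_{i<j}(x_j-x_i),\qquad p_k=\sum_i x_i^k, \tag{1}
$$

on $x_1<\dots<x_N$. Here $F\ge0$ is any Borel function with $0<Z<\infty$. The values $\beta=1,2,4$ correspond to orthogonal, unitary and symplectic symmetry. The class contains every normalizable potential built from traces of polynomials of degree at most $K$, with any number of factors and any $N$-dependent couplings. For $K=N$ it contains every invariant density.

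For a fixed single trace potential with a regular equilibrium measure, bulk universality at general $\beta$ is due to Bourgade, Erdős and Yau [4] and to Shcherbina [5]. Universality at a single index was proved by Erdős and Yau [6] for $\beta\ge1$, and by Bekerman, Figalli and Guionnet [7] for all $\beta$. A spatially averaged version follows from the variational principle of [8, 9].

For multi trace potentials, Borot, Guionnet and Kozlowski [10] obtained the $1/N$ expansion when the energy has a unique, nondegenerate minimum. The results closest to ours are the local universality theorems of Götze and Venker [11] and Venker [12], for smooth pair interactions under a convexity condition, and of Figalli and Guionnet [13], for weak coupling.

All these works start from a limiting density of eigenvalues. The ensemble (1) need not have one. Its spectrum may be random at the macroscopic scale, or may split into many clusters of very different sizes. We therefore state universality for ratios of the gaps $g_i=x_{i+1}-x_i$, which need no unfolding. Let $\mathbb S_\beta$ be the Palm law of the $\mathrm{Sine}_\beta$ process [14, 15], that is, the bulk limit of the Gaussian ensemble seen from one of its points. We label its points in increasing order with $x_0=0$.

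**Theorem 1.** *Fix $\beta>0$, an integer $r\ge1$ and $\varepsilon>0$. Call an index $i$ with $r<i<N-r$ exceptional if the law of $(g_{i+j}/g_i)_{|j|\le r}$ under (1) is at Lévy–Prokhorov distance more than $\varepsilon$ from the law of $(g_j/g_0)_{|j|\le r}$ under $\mathbb S_\beta$. Then, for all $2\le K\le N$ and all $F$,*

$$
\#\{\text{exceptional indices}\}\le C(\beta,r,\varepsilon)\,K. \tag{2}
$$

*Conversely, let $r=1$ and let $\varepsilon$ be small enough, depending on $\beta$. For all $4\le K\le N$ there is an ensemble (1), whose potential contains only single traces and products of two traces, with at least $\lfloor K/2\rfloor-1$ exceptional indices.*

Thus the fraction of exceptional eigenvalues tends to zero, for every $r$ and $\varepsilon$ and uniformly in the weight, exactly when $K=o(N)$. For bounded $K$ only boundedly many eigenvalues are exceptional, whatever edges, critical points or phase transitions the model has. To our knowledge the uniform bound (2) is new even for single trace potentials.

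In section 2 we show how the universal law emerges in an infinite log gas from one moment bound and one inequality. In section 3 we verify these two conditions for the ensemble (1). The main tool there is a motion of the eigenvalues that preserves $p_1,\dots,p_K$ and is generated by a sum of squares, so that the effect of all distant eigenvalues has a definite sign. Section 4 discusses the result. Appendices A and B prove auxiliary formulas, and Appendix C gives the example for the converse.

## 2 Infinite Log Gas

In this section we give a criterion for a law on infinite sequences to be $\mathbb S_\beta$. Throughout the paper $C$ may depend on $\beta$. For a vector field $u=(u_j)$ put

$$
\hat u(z)=\sum_j\frac{u_j}{x_j-z},\qquad
\delta_j(u)=\frac{\partial u_j}{\partial x_j}+\beta\sum_{i\ne j}\frac{u_i}{x_i-x_j},\qquad
\delta(u)=\sum_j\delta_j(u). \tag{3}
$$

The sum in $\delta_j(u)$ is the regular part of $\hat u$ at $x_j$. For finitely many particles, $\delta(u)$ is the divergence of $u$ with respect to $\Delta^\beta dx$. It satisfies $\delta(Gu)=G\delta(u)+u(G)$.

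Let $\mathbb Q$ be a probability law on strictly increasing sequences $(x_j)_{j\in\mathbb Z}$ with $x_0=0$ and $g_0=1$. To let the scale vary we use the infinite measure $\mathbb M[X]=\int_0^\infty\mathbb Q[X(tx)]\,dt/t$. Functions of the gaps are regarded as translation invariant functions of the positions. Define

$$
Y_k=\sum_{j\ne k,k+1}\frac{g_k^2}{(x_j-x_k)(x_j-x_{k+1})}.
$$

We call $u$ a *local field* if $\sum_ju_j=0$ and, for some $d$, its components are smooth compactly supported functions of $(g_{-d},\dots,g_{d-1})\in(0,\infty)^{2d}$ that vanish for $|j|\ge d-1$. For such a field $\sum_j|\delta_j(u)|\le C_u(1+Y_0)$.

**Proposition 2.** *Assume that*

*(a) $\sup_k\mathbb Q[Y_k]<\infty$;*

*(b) $\mathbb M[\delta(u)]\le0$ for every local field with $\sum_ju_jx_j\le0$.*

*Then the gap ratios have the same law under $\mathbb Q$ as under $\mathbb S_\beta$.*

Uniqueness theorems for the infinite log gas under other hypotheses are given in [16, 17]. Here no stationarity, density or energy bound is assumed.

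We use one external result, which extends the loop equation characterization of Bourgade and Huang [18]. It is the case $\varrho=\beta/2$, $\vartheta=0$ of Theorem 2.5 of Riabov [19].

**Theorem** ([19]). *Let $s(z)=\alpha+\sum_x\big(\frac1{x-z}-\frac{x}{1+x^2}\big)$, where $\alpha$ is a real random variable and $x$ runs over a random configuration with $\sum_x(1+x^2)^{-1}<\infty$. Suppose that $s(w)$ has moments of all orders for every nonreal $w$. Suppose also that for all $q\ge0$ and all nonreal $z,w_1,\dots,w_q$,*

$$
\begin{aligned}
&\mathbb E\Big[\Big(s(z)^2+\big(\tfrac2\beta-1\big)s'(z)-\frac{2s(z)}z+1\Big)\prod_l s(w_l)\Big]\\
&\qquad+\frac2\beta\sum_k\mathbb E\Big[\partial_{w_k}\Big(\frac{s(z)-s(w_k)}{z-w_k}+\frac{s(w_k)}z\Big)\prod_{l\ne k}s(w_l)\Big]=0 .
\end{aligned}\tag{4}
$$

*Then the configuration is the Hua–Pickrell process $\mathrm{HP}_{\beta,\beta/2}$.*

This process is $\mathbb S_\beta$ at intensity $1/\pi$, with the point at the origin removed [15, 19]. We prove Proposition 2 by deriving (4).

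*Dilation of a block.* Let $J$ be an interval of indices and $\bar x$ the mean of the $x_j$ with $j\in J$. Put $v_j=x_j-\bar x$ on $J$ and $v_j=0$ elsewhere. Then

$$
\delta(v)=|J|-1+\beta\binom{|J|}2-\beta Y_J,\qquad Y_J=\sum_{j\notin J}\sum_{i\in J}\frac{x_i-\bar x}{x_j-x_i}.
$$

Each inner sum equals $\sum_i(x_i-\bar x)^2/((x_j-x_i)(x_j-\bar x))$, so it is nonnegative.

To make $v$ local, multiply it by a finite product $\chi$ of cutoffs $\chi_0(R^{-1}\log g_k)$. Here $0\le\chi_0\le1$ is a bump that equals one near $0$ and is nondecreasing on the negative axis. We have $v(\log g_k)\in\{0,1\}$, except for the two gaps adjacent to $J$, which $v$ shrinks. Let $R\to\infty$ much faster for these two gaps than for the others. Then $\chi\to1$, and $v(\chi)\le o(1)$ uniformly.

Apply (b) to $-\kappa\chi v$, where $\kappa\ge0$ is a bump function of a gap that $v$ does not change. Fatou's lemma gives $\mathbb Q[Y_J]\le C|J|^2$. For $J=[-n,8n]$ and $-2n\le j<-n$, the inner sum in $Y_J$ is

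$$
(\bar x-x_j)\sum_{i\in J}\frac1{x_i-x_j}-|J|\ \ge\ \frac49\,x_{4n}\,\frac{n}{|x_{-2n}|}-10n .
$$

Together with the mirror image of this estimate, we obtain

$$
\mathbb Q\Big[\frac{x_{4n}}{|x_{-2n}|}+\frac{|x_{-4n}|}{x_{2n}}\Big]\le C\qquad(n\ge1). \tag{5}
$$

Next let $u$ be any local field. Choose a smooth compactly supported function $G$ of the same gaps with $G\ge|\sum u_jx_j|$. Let $v$ be the dilation of $J=[-4n,4n]$, with $n$ large, and let $\Sigma=\sum v_j^2=\sum v_jx_j$. Condition (b) applies to both fields $\chi\,(\pm u-Gv/\Sigma)$. Since $v(\Sigma)=2\Sigma$ and $v(G)$ is bounded independently of $n$, removing $\chi$ gives

$$
|\mathbb M[\delta(u)]|\le C_u\,\mathbb M\big[1_{\operatorname{supp}G}\;n^2/\Sigma\big].
$$

Now $\Sigma\ge nx_{2n}^2$, so $n^2/\Sigma\le\sum_{j>n}x_j^{-2}$. This tends to zero and is dominated by $Y_0/g_0^2$. Hence

$$
\mathbb M[\delta(u)]=0\quad\text{for every local field }u. \tag{6}
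$$

*Rational fields.* Write $\langle\varphi\rangle=\sum_j\varphi(x_j)$, always with $x_0=0$. A *test function* is a smooth compactly supported function of $\log g_0$, $\langle(1+x^2)^{-1}\rangle$ and finitely many further sums $\langle\varphi\rangle$, where each $\varphi$ is real, rational, $O(x^{-2})$ and without real poles. For real $\alpha$ put

$$
f(z)=f_0(z)+\alpha,\qquad f_0(z)=\Big\langle\frac1{x-z}-\frac x{1+x^2}\Big\rangle,\qquad
\Theta=f^2+\big(\tfrac2\beta-1\big)f'-\frac2{\beta z^2}.
$$

Call $\psi(x)=\sum_lc_l/(x-z_l)$ *admissible* if the $z_l$ are nonreal and $\psi=O(x^{-3})$. We then write $\Theta[\psi]=\sum_lc_l\Theta(z_l)$. Let $D_\psi$ be the derivation with $D_\psi x_j=\psi(x_j)-\psi(0)$.

In Appendix A we deduce from (6) that, for finitely many test functions $G_k$ and admissible $\psi_k$,

$$
\sum_kG_k\langle\psi_k\rangle\equiv0\quad\Longrightarrow\quad
\sum_k\mathbb M\Big[G_k\Theta[\psi_k]-\tfrac2\beta D_{\psi_k}G_k\Big]=0. \tag{7}
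$$

The constant $\alpha$ contributes $2\alpha\langle\psi\rangle$ to $\Theta[\psi]$. It therefore drops out of (7), even if it depends on the configuration.

*The additive constant.* We now remove the constraint in (7). For $L\ge1$ let

$$
\phi_L=\frac{L^4}{(x^2+L^2)(x^2+4L^2)},\qquad n_L=\langle\phi_L\rangle,\qquad \epsilon_L=\Big\langle\frac1{x^2+4L^2}\Big\rangle .
$$

Then $n_L\ge1/4$ and $n_L\to\infty$. Partial fractions give

$$
\Theta[\phi_L]=2n_L\operatorname{Re}f(iL)+2\epsilon_L\langle x\phi_L\rangle-\big(\tfrac2\beta-1\big)\langle\phi_L'\rangle .
$$

Let $f_L=f_0+\alpha_L$ be the choice for which this vanishes, and let $\Theta_L$ be the corresponding $\Theta$. Explicitly,

$$
f_L(z)=A_L+\Big\langle\frac1{x-z}-\frac x{x^2+L^2}\Big\rangle,\qquad
A_L=\frac{(\frac1\beta-\frac12)\langle\phi_L'\rangle-\epsilon_L\langle x\phi_L\rangle}{n_L}.
$$

We have

$$
L|\phi_L'|+|x\phi_L'|+L^2|\phi_L''|\le C\phi_L,\qquad
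\sum_j|\partial_j\epsilon_L|\le\frac{2\langle|x|\phi_L\rangle}{L^4},\qquad
\langle|x|\phi_L\rangle^2\le n_LL^4\epsilon_L .
$$

It follows that $\sum_j|\partial_jA_L|\le C(\epsilon_L+|A_L|/L)$. Since $A_L=\operatorname{Re}f_L(iL)$ and $L\epsilon_L\le\operatorname{Im}f_L(iL)$, every derivation $D$ with $|Dx_j|\le C$ satisfies

$$
Df_L(w)=-\sum_j\frac{Dx_j}{(x_j-w)^2}+O\Big(\frac{|\alpha_L|+|f_0(iL)|}L\Big). \tag{8}
$$

On the support of a test function, $f_0(iL)/L$ is bounded and tends to zero.

Apply (7) to the pairs $(G,\psi)$ and $(-G\langle\psi\rangle/n_L,\ \phi_L)$. This gives

$$
\mathbb M\big[G\,\Theta_L[\psi]\big]=\tfrac2\beta\,\mathbb M\big[D_\psi G-D_{\phi_L}(G\langle\psi\rangle/n_L)\big]. \tag{9}
$$

First take $\psi=\phi_1$ and replace $G\ge0$ by $G\tanh\alpha_L$. By (8) the right side is bounded uniformly in $L$. The left side is $2\mathbb M[Gn_1\alpha_L\tanh\alpha_L]+O(1)$. Hence $\mathbb M[G|\alpha_L|]\le C_G$.

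Along a subsequence, the law of $(x,\alpha_L)$ therefore converges to a measure on pairs $(x,\alpha)$ whose first marginal is $\mathbb M$. The convergence holds for bounded integrands that are measurable in $x$, continuous in $\alpha$ and vanish off the support of a test function. We still call the limit $\mathbb M$.

From now on test functions also depend on $\alpha$, with compact support. In (9), applied to $G(x,\alpha_L)$, the last term is $O(1/n_L)$. Letting $L\to\infty$ and using (8), we obtain for every admissible $\psi$

$$
\mathbb M\big[G\,\Theta[\psi]\big]=\tfrac2\beta\,\mathbb M[D_\psi G],\qquad\text{where}\quad
D_\psi f(w)=-\sum_j\frac{\psi(x_j)-\psi(0)}{(x_j-w)^2}. \tag{10}
$$

*Behavior at infinity.* Fix a real admissible $\psi$. Put $\psi^L(x)=\psi(x/L)/L$, $D=D_{\psi^L}$ and

$$
\mathcal N_L=\frac{|f(iL)|}L\ \ge\ \Big\langle\frac1{x^2+L^2}\Big\rangle\ \ge\ L^{-2}.
$$

Note that $\mathcal N_L\to0$ and $|Dx_j|\le CL^{-1}\min(1,|x_j|/L)$. For fixed nonreal $z$ we get

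$$
|f(Lz)|\le CL\mathcal N_L,\qquad |Df(Lz)|\le C\mathcal N_L/L,\qquad |Df'(Lz)|\le C\mathcal N_L/L^2 .
$$

Hence $|D\Theta[\psi^L]|+|D\mathcal N_L|\le C\mathcal N_L^2$. For a fixed test function $G\ge0$ we also have $|DG|\le C_G\mathcal N_L$.

Put $X=\Theta[\psi^L]/\mathcal N_L$ and use $G\tanh(X)/\mathcal N_L$ in (10). The right side is bounded, so $\mathbb M[G|X|]\le C_G$. Restrict $L$ to powers of two. Then $\sum_L|X|/\log^2L$ converges almost everywhere, and so $\Theta[\psi^L]=O(\mathcal N_L\log^2L)$.

Let $\ell_L$ be the real polynomial of degree at most one that equals $\Theta$ at $\pm iL$. Apply the last bound to the real and imaginary parts of $\psi=(z^2+1)/((x-z)(x^2+1))$. Almost everywhere, for all $z$ in the upper half plane with rational coordinates,

$$
\Theta(Lz)=\ell_L(Lz)+O(\mathcal N_L\log^2L),\qquad \Theta(Lz)=f(Lz)^2+O(\mathcal N_L).
$$

The case $z=2i$ compares $\ell_{2L}$ with $\ell_L$. It shows that the slopes converge to some $q_1$ and that the constant terms are $O(\log^3L)$. Thus $\mathcal N_L=O(L^{-1/2})$, and then the constant terms also converge, to some $q_0$. Summing over dyadic scales,

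$$
f(Lz)^2=q_1Lz+q_0+O\Big(\sum_{L'\ge L}\mathcal N_{L'}\log^2L'\Big). \tag{11}
$$

Suppose $q_1\ne0$. Then $f(Lz)/\sqrt L$ converges to a branch of $\sqrt{q_1z}$, and the rescaled counting measures converge vaguely to a square root density on a half line. So $|x_n|\asymp|n|^{2/3}$ on one side of the origin, while $|x_n|/|n|^{2/3}\to\infty$ on the other. By (5) and Fatou's lemma this happens only on a null set.

Suppose $q_1=0$ and $q_0\ge0$. If $q_0>0$, then (11) gives $\operatorname{Im}f(iL)=O(L^{-1}\log^2L)$. If $q_0=0$, then $S_L=\sup_{L'\ge L}|f(iL')|$ satisfies $S_L^2=O(S_LL^{-1}\log^2L)$, which gives the same bound. In both cases $[-L,L]$ contains $O(\log^2L)$ points, so $R_n=\max(x_n,|x_{-n}|)$ grows faster than any power of $n$. But (5) implies $\mathbb Q[\log(R_{2^k}/R_2)]\le Ck$. By Fatou's lemma this case is also null.

We conclude that $q_1=0$, $q_0<0$ and $f(iy)\to i\sqrt{-q_0}$ as $y\to\infty$. In particular $f$ and $q_0$ are determined by the configuration. Under $x\mapsto tx$ they become $f(z/t)/t$ and $q_0/t^2$.

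*Loop equations.* Fix a nonreal $z$. In (10) take

$$
\psi=\frac{z^2+L^2}{(x-z)(x^2+L^2)},\qquad\text{so that}\quad\Theta[\psi]=\Theta(z)-\ell_L(z).
$$

Replace $G$ by $G\,\kappa(\ell_L)$, where $\kappa$ is a bump function of the two coefficients of $\ell_L$. The derivative $D_\psi$ of these coefficients is $O(L\mathcal N_L^2)$. This tends to zero almost everywhere. It is also bounded on the support, where $|f(iL)|^2\le CL$.

Let $L\to\infty$, and then remove the cutoff in $\log g_0$. With $D_zx_j=(x_j-z)^{-1}+z^{-1}$, we get

$$
\mathbb M\Big[\kappa(q_0)\Big((\Theta(z)-q_0)G-\tfrac2\beta D_zG\Big)\Big]=0
$$

for all $\kappa\in C_c^\infty(-\infty,0)$ and all smooth compactly supported functions $G$ of finitely many values of $f$.

By scaling, the conditional expectation of the bracket given $q_0$ is continuous in $q_0$. Hence the configuration rescaled to $q_0=-1$ satisfies

$$
\mathbb Q\big[(\Theta(z)+1)G\big]=\tfrac2\beta\,\mathbb Q[D_zG]. \tag{12}
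$$

Moments follow by a bootstrap of the kind used in [20]. Take $z=i$ and $G=\overline{f(i)}^{\,2}\,w(|f(i)|^2)$ with $w(t)=(1+t)^p(1+\epsilon t)^{-p-3}$. This is allowed by approximation, because all the terms are bounded. We have $|f'(i)|+|D_if(i)|\le3|f(i)|$ and $|tw'|\le C_pw$. So (12) gives

$$
\mathbb Q[|f(i)|^4w]\le C_p\,\mathbb Q[(1+|f(i)|)^3w].
$$

The left side is therefore bounded uniformly in $\epsilon$, and $f(i)$ has all moments.

Every value of $f$, $f'$ and $D_zf$ at a fixed nonreal point is $O(|f(i)|)$. Hence (12) extends to polynomials $G$. For $s(z)=f(z)+1/z$ and $G=\prod_ls(w_l)$ it is exactly (4). This proves Proposition 2. ∎

## 3 General Multi Trace Ensemble

We now prove (2). A Lévy–Prokhorov ball contains a neighborhood of its center defined by finitely many bounded continuous functions. So if (2) fails, there are a bounded continuous function $O$ of the gap ratios, a number $\varepsilon'>0$, and a sequence of ensembles with index sets $\mathcal I$ such that

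$$
|\mathcal I|/K\to\infty
$$

and, at every $i\in\mathcal I$, the mean of $O$ exceeds its $\mathbb S_\beta$ value by more than $\varepsilon'$. By truncation we may assume that each $F$ is bounded.

Let $\mathbb Q_N$ be the law of the gap ratios around a uniformly chosen $i\in\mathcal I$. Indices within a fixed distance of $1$ or $N$ are a vanishing fraction and will be ignored. We show that $\mathbb Q_N$ is tight on $(0,\infty)^{\mathbb Z}$ and that every limit $\mathbb Q$ satisfies (a) and (b). Proposition 2 then gives a contradiction. Only the condition $|\mathcal I|/K\to\infty$ is used, so the argument also applies to any fixed translate of $\mathcal I$.

If $\hat u(z)=O(z^{-K-1})$ at infinity, then $u$ preserves $p_1,\dots,p_K$, and the weight $F$ drops out of the integration by parts:

$$
\mathbb E\big[\delta(u)\,\big|\,\text{the eigenvalues that }u\text{ does not move}\big]=0. \tag{13}
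$$

In our applications the moving coordinates range over a bounded polytope, and $\Delta^\beta$ vanishes on its boundary. The field is bounded and smooth inside, and the estimates below show that $\delta(u)\Delta^\beta$ is integrable. So (13) is the divergence theorem when $F$ is smooth, and it follows for bounded Borel $F$ by approximation.

*Windows.* Fix a large integer $n$. The constants $C$ in this section do not depend on $n$. To an index $i$ we attach a window, a pair, a gap and a midpoint:

$$
I=[x_{i-n},x_{i+n+1}],\qquad a=x_i,\quad b=x_{i+1},\qquad g=b-a,\qquad c=\tfrac12(a+b).
$$

For two disjoint intervals at distance $D$ let

$$
\gamma(I,J)=\frac{|I|\,|J|}{(|I|+D)(|J|+D)} .
$$

A family of disjoint intervals is *sparse* if it has two properties.

1. For each member $I$, we have $\sum_{J\ne I}\gamma(I,J)^{3/4}\le1/n$.
2. Either every member $I$ is at distance at least $|I|$ from all members on its right, or the same holds with left in place of right.

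Appendix B shows that every finite family of disjoint compact intervals has a sparse subfamily containing a proportion $c(n)>0$ of its members.

Split $\mathcal I$ into residue classes modulo $2n+2$. Within a class the windows are disjoint. Extract sparse families from each class repeatedly, and discard those with at most $K$ members. We obtain at most $C(n)$ families, which cover all but $|\mathcal I|/n+C(n)K$ of the indices.

The choice within a class depends only on the endpoints of its windows, which will not move. We may therefore condition on it in (13). For a quantity $X_\mu$ attached to windows, write $\operatorname{Av}X=|\mathcal I|^{-1}\mathbb E\sum_\mu X_\mu$, where the sum runs over the covered windows.

*A space of polynomials.* Fix one sparse family, with windows $\mu=1,\dots,m$. Eigenvalues outside its $m$ pairs are called *frozen*. Let $\mathcal H$ be the space of real polynomials of degree less than $m-K$. Put

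$$
W(z)=\prod_\mu(z-a_\mu)(z-b_\mu),\qquad
\eta_\mu(z;H)=\frac{H(z)}{g_\mu}\prod_{\nu\ne\mu}\big((z-a_\nu)(z-b_\nu)\big)^{-1/2}\quad(z\in I_\mu).
$$

Let $\Lambda:\mathcal H\to\mathbb R^{3m}$ have the components $\eta_\mu(w;H)/\sqrt3$ with $w\in\{a_\mu,c_\mu,b_\mu\}$. It is injective, and we give $\mathcal H$ the norm that makes it an isometry. We write $\|\cdot\|$ for the dual norm on linear forms such as $\eta_\mu(z)=\eta_\mu(z;\cdot)$. Thus $\|\eta_\mu(w)\|\le\sqrt3$ at these three points.

Let $H_1,\dots,H_{3m}$ be the images of the standard basis under the least squares inverse $\Lambda^+$. They depend only on the pairs, and they do so smoothly. For every linear form $\lambda$ we have $\sum_j\lambda(H_j)^2=\|\lambda\|^2$. Define

$$
\Psi(z)=\frac{\sum_jH_j(z)^2}{W(z)},\qquad\text{so that}\quad
\Psi(z)=\frac{g_\mu^2\,\|\eta_\mu(z)\|^2}{(z-a_\mu)(z-b_\mu)}\quad\text{on }I_\mu . \tag{14}
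$$

This function is $O(z^{-2K-2})$ at infinity, and it is nonnegative at every frozen eigenvalue. These two properties drive the proof.

We drop the subscript $\mu$ when one window is considered, and put $y(w)=1+g/\operatorname{dist}(w,\partial I)$. In Appendix B we show that on $I$

$$
\eta(z)=\vartheta(z)\zeta(z),\qquad \zeta(z)=\eta(c)+\frac{z-c}{g}\,e(z),\qquad
|\log\vartheta|\le\frac Cn,\qquad g|\vartheta'|\le\frac{Cy}n . \tag{15}
$$

Here $\vartheta$ is a scalar function, and the $e(z)$ are linear forms that satisfy

$$
\|e(z)-e(w)\|\le\frac C{\sqrt n},\qquad
\|e(z)-e(w)\|\le C\,\frac{|z-w|}g\sqrt{\frac{y(w)}n}. \tag{16}
$$

The first bound holds for all $z,w\in I$. The second holds if in addition $w\in[a,b]$ or $y(w)\le2$.

*Estimates in one window.* Let $\mathcal B$ be the sum of $\Psi$ over the $2n$ frozen eigenvalues in $I$, and put $\varrho^2=(1+\mathcal B)/n$. There are frozen $s<a$ and $s'>b$ in $I$ with $\Psi(s),\Psi(s')\le\varrho^2$.

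Since $(s-a)(s-b)\le(s-c)^2$, we get $\|\frac g{s-c}\eta(c)+e(s)\|\le C\varrho$, and likewise for $s'$. A convex combination of these two forms eliminates $\eta(c)$. Also $e(a)=2(\eta(c)-\zeta(a))$ is bounded. By (16),

$$
\sup_I\|e\|\le C\min(1,\varrho). \tag{17}
$$

Suppose $y=y(a)\ge2$. Then $a-s\le2g/y$ and $\Psi(s)\ge\frac y4\|\eta(s)\|^2$. By (16) and (17),

$$
\|\zeta(a)-\zeta(s)\|=\Big\|\frac{a-s}g\,e(s)-\frac12\big(e(a)-e(s)\big)\Big\|\le\frac{C\varrho}{\sqrt y}.
$$

The same argument applies at $b$. Therefore

$$
y(w)\,\|\eta(w)\|^2\le C\varrho^2\qquad\text{if }w\in\{a,b\}\text{ and }y(w)\ge2. \tag{18}
$$

Note that $y(c)\le3$. Differentiating (15), we find for $w\in\{a,c,b\}$ and $y=y(w)$

$$
\sqrt y\,\|\eta(w)\|\le C(1+\varrho),\qquad
g\|\eta'(w)\|\le C\min\big(y,\ \sqrt y\,(1+\varrho)\big). \tag{19}
$$

Next we bound the dependence of the $H_j$ on $a$. The derivative $\partial_a$ multiplies a row of $\Lambda$ that belongs to a point $w$ of another window by $1/(2(w-a))$. In the window itself it produces the terms $\eta/g$, $\eta'(a)$ and $\eta'(c)/2$. Hence $g\|\partial_a\Lambda\|\le Cy(a)$.

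Let $P=\Lambda\Lambda^+$ be the orthogonal projection onto the range of $\Lambda$. With transposes taken in the current norm,

$$
\partial\Lambda^+=(\partial\Lambda)^T(1-P)-\Lambda^T(\partial\Lambda)\Lambda^T .
$$

It follows that

$$
\sum_jg^2\,\eta(a;\partial_aH_j)^2\le Cy(a)^2\|\eta(a)\|^2. \tag{20}
$$

Now consider a field with $\hat u=\sum_{j\in\mathcal J}R_jH_j^2/W$. Assume that the rational functions $R_j$ do not depend on $a$ or $b$, and that $|R_j(w)|\le1$ and $g|R_j'(w)|\le y(w)$ for $w=a,b$. Put $\varphi=\sum_{j\in\mathcal J}R_j\,\eta(\cdot\,;H_j)^2$. Then $u_a=g\varphi(a)$, and the regular part of $\hat u$ at $a$ is $-g\varphi'(a)-\varphi(a)$. So

$$
\delta_a(u)=(1-\beta)\big(g\varphi'(a)+\varphi(a)\big)+2g\sum_{j\in\mathcal J}R_j(a)\,\eta(a;H_j)\,\eta(a;\partial_aH_j).
$$

The computation at $b$ is symmetric. By Cauchy–Schwarz, (19) and (20),

$$
|\delta_w(u)|\le C(1+\varrho)\Big(y(w)\sum_{j\in\mathcal J}\eta(w;H_j)^2\Big)^{1/2},\qquad w=a,b. \tag{21}
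$$

*The basic bound.* Take $\hat u=\Psi$. This field contracts the pairs. A frozen eigenvalue $s$ contributes $\beta\Psi(s)\ge0$ to $\delta(u)$. By (19) and (21), the pair $\mu$ contributes at most $C(1+\mathcal B_\mu/n)$ in absolute value. For large $n$ the terms $\mathcal B_\mu/n$ are absorbed by the frozen contribution, and (13) gives

$$
\mathbb E\Big[\sum_{s\text{ frozen}}\Psi(s)\ \Big|\ \text{frozen eigenvalues}\Big]\le Cm. \tag{22}
$$

The sum runs over all $N-2m$ frozen eigenvalues, yet the bound does not involve $N$. In particular $\operatorname{Av}\mathcal B\le C$ and $\operatorname{Av}\varrho^2\le C/n$.

We next count dimensions. Let $P_\mu$ be the $3\times3$ diagonal block of $P$ that belongs to the window $\mu$. It is the Gram matrix of the three forms $\eta_\mu(w)/\sqrt3$. By (15) and (17),

$$
P_\mu=\|\eta_\mu(c_\mu)\|^2\,\Pi+O(\varrho_\mu),
$$

where $\Pi$ is the rank one projection with all entries $1/3$. Since $\|P_\mu\|\le1$, we get $\operatorname{tr}P_\mu\le1+C\varrho_\mu$. On the other hand, $\sum_\mu\operatorname{tr}P_\mu=m-K$. So $\sigma_\mu=\varrho_\mu+|\operatorname{tr}P_\mu-1|$ satisfies $\sum_\mu\sigma_\mu\le K+C\sum_\mu\varrho_\mu$. As $|\mathcal I|/K\to\infty$,

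$$
\limsup\operatorname{Av}\sigma\le Cn^{-1/2}. \tag{23}
$$

Write $j\in\mu$ for the three indices attached to the window $\mu$. We have $P_\mu=\Pi+O(\sigma_\mu)$, and the numbers $\eta_\mu(w;H_j)/\sqrt3$ are entries of $P$. Hence, for $w=a,c,b$,

$$
\sum_{j\in\mu}\eta_\mu(w;H_j)^2=1+O(\sigma_\mu),\qquad \sum_{j\notin\mu}\eta_\mu(w;H_j)^2=O(\sigma_\mu). \tag{24}
$$

Put $h_\mu=\sum_{j\in\mu}\eta_\mu(\cdot\,;H_j)^2$. For $z\in I$ with $|z-c|\le Lg$, the estimates (15)–(17) and (24) give

$$
|h(z)-1|\le C_L\sigma,\qquad\text{and}\qquad g|h'(z)|\le C_L\sigma\quad\text{if }y(z)\le2. \tag{25}
$$

*Tightness and condition (a).* For $k\le n$, let $Y^{(k)}$ be the sum of $g^2/((s-a)(s-b))$ over the $k$ nearest eigenvalues $s$ on each side of the pair. A term with $|s-c|>kg$ is at most $2/k^2$. By (14) and (25), any other term is at most $2\Psi(s)$, provided $\sigma$ is below a constant that depends on $k$. In that case $Y^{(k)}\le2\mathcal B+4$.

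Using (23) and letting $n\to\infty$, we get

$$
\limsup\mathbb Q_N\big[\min(R,Y^{(k)})\big]\le C\qquad\text{for all }k\text{ and }R.
$$

The case $k=1$ shows that $g_0/g_{\pm1}$ is bounded in probability. Applied to the translates of $\mathcal I$, this gives tightness of all gap ratios in $(0,\infty)$. Every limit satisfies (a) by monotone convergence.

*Condition (b).* Let $u$ be a local field with $\sum u_jx_j\le0$, and put $v(x)=\int_0^\infty u(tx)\,t^{-2}dt$. The field $v$ is homogeneous of degree one, and

$$
\sum v_j=0,\qquad \sum v_jx_j\le0,\qquad \mathbb M[\delta(u)]=\mathbb Q[\delta(v)].
$$

After translating $\mathcal I$, we may assume that the copy of $v$ at the index $i$ depends on $x_i,\dots,x_{i+2d}$ and does not move the pair $x_i,x_{i+1}$. On its support all these gaps are comparable to $g$. Let $v_\nu$ be the copy in the window $\nu$.

Fix $L$ large, then $k>2d$, then $n\ge k$. Let $\mathcal E_\nu$ be the event that $x_{i-k}\le c_\nu-Lg_\nu$ and $x_{i+k}\ge c_\nu+Lg_\nu$, where $i$ is the index of the window $\nu$. Define a field $u_\nu$ by

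$$
\hat u_\nu=R_\nu\sum_{j\in\nu}\frac{H_j^2}W=1_{\mathcal E_\nu}h_\nu\hat v_\nu,\qquad
R_\nu(z)=1_{\mathcal E_\nu}\,\hat v_\nu(z)\,\frac{(z-a_\nu)(z-b_\nu)}{g_\nu^2}.
$$

On $\mathcal E_\nu$ we have $R_\nu(\infty)=-g_\nu^{-2}\sum v_jx_j\ge0$. For $|z-c_\nu|\ge Lg_\nu$,

$$
|R_\nu(z)|\le C_v,\qquad |R_\nu(z)-R_\nu(\infty)|\le\frac{C_v}L,\qquad |R_\nu'(z)|\le\frac{C_v}{|z-c_\nu|}. \tag{26}
$$

Thus $u_\nu$ preserves the traces. It moves only the other pairs and the eigenvalues moved by $v_\nu$, so it preserves $\mathcal E_\nu$, and (13) applies. We sum (13) over $\nu$ and over the families, divide by $|\mathcal I|$, and separate the terms $\delta_j(u_\nu)$ into three groups.

1. *Eigenvalues with $|x_j-c_\nu|<Lg_\nu$.* On $\mathcal E_\nu$ there are at most $2k$ of them. The function $h_\nu$ depends only on the pairs, so
$$\delta_j(u_\nu)=h_\nu(x_j)\,\delta_j(v_\nu)+(1-\beta)h_\nu'(x_j)(v_\nu)_j .$$
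By (25) their total is $1_{\mathcal E_\nu}\delta^L(v_\nu)+O(C_{v,k,L}\,\sigma_\nu)$, where $\delta^L$ denotes the sum of the $\delta_j$ over these eigenvalues.

2. *The other frozen eigenvalues.* Each of them, say $s$, contributes $\beta R_\nu(s)\sum_{j\in\nu}H_j(s)^2/W(s)$, and $R_\nu(s)\ge-C_v/L$. By (22) the averaged total is at least $-C_v/L$.

3. *The pairs $\mu\ne\nu$.* For fixed $\mu$, apply (21) to $\sum_{\nu\ne\mu}u_\nu$. This is allowed, up to a factor $C_v$, by (26). By (18) and (24) the contribution is at most $C_v(1+\varrho_\mu)(\sigma_\mu+\varrho_\mu^2)^{1/2}$ in absolute value. By Cauchy–Schwarz and (23), its average has limit superior at most $C_vn^{-1/4}$.

Pass to the limit along a convergent subsequence, and then let $n\to\infty$. For all large $L$ outside a countable set,

$$
\mathbb Q\big[1_{\mathcal E}\,\delta^L(v)\big]\le C_v/L .
$$

Finally let $k\to\infty$ and then $L\to\infty$. By (a) and dominated convergence, $\mathbb Q[\delta(v)]\le0$. This is (b), and (2) is proved. ∎

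## 4 Discussion

We have shown that an invariant weight depending on the first $K$ traces can change the law of the gap ratios appreciably at only $O(K)$ eigenvalues, and that this order is attained. The smoothed correlator is much more fragile, since one product of two traces already changes it [3]. The gradual erosion that Iso and Kavalov expected for the smoothed correlator thus has a precise counterpart at the scale of the level spacing: in the worst case, the number of affected levels grows in proportion to the number of traces.

The usual treatment of a multi trace model replaces it by a single trace model at a saddle point. No saddle point appears above. The weight drops out of (13), and $K$ enters only through the dimension count that leads to (23). This is why degenerate or competing minima need no separate treatment.

Since the bound is uniform in $F$, we may let $F$ be the indicator of a shrinking ball. By Lebesgue differentiation, (2) then also holds when $p_1,\dots,p_K$ are fixed exactly, for almost every attainable value. For $\beta=1$ this is a statement about the roots of a uniformly random monic real-rooted polynomial whose $K$ coefficients after the leading one are prescribed.

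The theorem has limitations. The constant in (2) comes from a compactness argument, so we have no rate in $\varepsilon$. We count the exceptional indices but do not locate them, and we do not identify the local mean spacing. For fixed regular potentials, the works [6, 7, 13] give such information. We expect that, once the traces are fixed, the exceptional indices lie near the branch points and singular points of a spectral curve of degree $O(K)$, but we have not proved this.

## Appendix A

We derive (7) from (6). By linearity we may take the $\psi_k$ real, since real and imaginary parts of admissible functions are admissible. Put $\omega(x)=x/(1+x^2)$ and

$$
k_\psi(x,y)=\frac{\psi(x)-\psi(y)}{x-y}+\psi(x)\omega(y)+\psi(y)\omega(x).
$$

If $|\psi|\le A(1+|x|)^{-3}$ and $|\psi'|\le A(1+|x|)^{-4}$, then

$$
|k_\psi(x,y)|\le\frac{CA}{(1+x^2)(1+y^2)}. \tag{A.1}
$$

When $1+|x|$ and $1+|y|$ are comparable, this holds term by term. Otherwise it follows from the identity $\frac1{x-y}+\omega(y)=\frac{1+xy}{(x-y)(1+y^2)}$.

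Define

$$
\mathcal L(\psi)=\langle\psi'\rangle-\psi'(0)+\frac\beta2\Big(\sum_{i,j}k_\psi(x_i,x_j)-\langle\psi'\rangle\Big).
$$

For admissible $\psi$ we have $\sum_lc_l=0$, and therefore

$$
k_\psi(x,y)=-\sum_lc_l\Big(\frac1{x-z_l}-\omega(x)\Big)\Big(\frac1{y-z_l}-\omega(y)\Big).
$$

So $\mathcal L(\psi)=-\frac\beta2\Theta[\psi]$ with $\alpha=0$.

For compactly supported $\psi_k$, consider a field $u_j=\sum_kG_k\psi_k(x_j-x_0)$ with $\sum_ju_j=0$. The terms containing $\omega$ cancel, and

$$
\delta(u)=\sum_k\big(G_k\mathcal L(\psi_k)+D_{\psi_k}G_k\big). \tag{A.2}
$$

Now let $G_k$ and $\psi_k$ be as in (7). Replace $\psi_k$ by $\psi_k(x)\chi_0(x/R)$. Restore the zero sum by adding a term $-E\chi_0(x_j)$, where $E$ is the sum of the truncated field divided by $\langle\chi_0\rangle\ge1$. On the support of the $G_k$, the number of particles that move is bounded in terms of $R$.

Next restrict the sums $\langle\varphi\rangle$ inside the $G_k$ to $|j|\le d$, with $d$ large, and multiply by cutoffs in $\log g_j$ for $-d\le j<d$. The result is a local field, so (6) applies. We remove the approximations in reverse order.

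1. The cutoffs in $\log g_j$ can be removed because $u(\log g_j)$ is bounded.
2. The limit $d\to\infty$ is dominated by $C(1+Y_0)$, with $g_0$ in a compact set.
3. The limit $R\to\infty$ is bounded, by (A.1). In this limit $E$ and $D_{\chi_0}E$ tend to zero, because $\sum_kG_k\langle\psi_k\rangle\equiv0$.

Thus the right side of (A.2) has integral zero for the original $\psi_k$. This is (7).

## Appendix B

*Sparse subfamilies.* Let $I$ belong to a family of $M$ disjoint intervals, and scale so that $|I|=1$. Consider the members $J$ with $|J|\ge1$ and $2^k\le1+D<2^{k+1}$. There are at most $C2^k$ of them, and the sum of $|J|/(|J|+D)$ over them is at most $C$. By Hölder's inequality they contribute at most $C2^{-k/2}$ to $\sum_J\gamma(I,J)^{3/4}$. Summing over $k$ and over $I$, and using symmetry,

$$
\sum_{I\ne J}\gamma(I,J)^{3/4}\le C_0M .
$$

Keep each interval independently with probability $t=1/(2nC_0)$, and delete those whose sum over the kept intervals exceeds $1/n$. On average at least $tM-nC_0t^2M=tM/2$ intervals remain.

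In the remaining family $\gamma<1/4$. So of any two consecutive intervals, the shorter one is shorter than the distance between them. It lies on the same side for at least half of the consecutive pairs. Keeping only those shorter intervals gives a sparse family. If only one interval remains, it is sparse by itself.

*Proof of (15) and (16).* Write $\gamma_{\mu\nu}=\gamma(I_\mu,I_\nu)$ and

$$
\theta_\kappa(z)=\frac{(z-c_\kappa)^2}{(z-a_\kappa)(z-b_\kappa)}=\exp\int_{a_\kappa}^{b_\kappa}\frac{\operatorname{sgn}(t-c_\kappa)}{z-t}\,dt,\qquad T_\mu=\prod_{\kappa\ne\mu}\theta_\kappa .
$$

At distance $\rho$ from the gap $[a_\kappa,b_\kappa]$,

$$
\theta_\kappa=1+\frac{g_\kappa^2}{4\rho(\rho+g_\kappa)},\qquad
\frac14\Big(1+\frac{g_\kappa}\rho\Big)\le\theta_\kappa\le1+\frac{g_\kappa}\rho . \tag{B.1}
$$

Expand $H(z)/\prod_\nu(z-c_\nu)$ in partial fractions. This gives the representation in (15), with $\vartheta=(T_\mu/T_\mu(c_\mu))^{1/2}$ and

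$$
e(z)=\sum_{\nu\ne\mu}\pm\frac{\omega_\nu\,\eta_\nu(c_\nu)}{z-c_\nu},\qquad
\omega_\nu^2=g_\nu^2\,\frac{\theta_\nu(c_\mu)}{\theta_\mu(c_\nu)}\,\Gamma_{\mu\nu},\qquad
\Gamma_{\mu\nu}=\prod_{\kappa\ne\mu,\nu}\frac{\theta_\kappa(c_\mu)}{\theta_\kappa(c_\nu)} .
$$

Write $I=I_\mu=[l,l']$. For $t\notin I$ put

$$
\lambda(t)=\int_I\frac{dz}{(z-t)^2}=\frac{|I|}{(l-t)(l'-t)} .
$$

For $z,w\in I$ we have

$$
\Big|\frac1{z-t}-\frac1{w-t}\Big|\le\lambda(t),\qquad
\frac g{|z-t|\,|w-t|}\le\Big(1+\frac g{|w-t|}\Big)\lambda(t). \tag{B.2}
$$

For the second bound, with $t<l$, use $z-t\ge l-t$ and $l'-t\le w-t+|I|$.

We also have

$$
\sum_{\kappa\ne\mu}\int_{I_\kappa}\lambda=-\sum_{\kappa\ne\mu}\log(1-\gamma_{\mu\kappa})\le\frac2n,\qquad
|(\log\theta_\kappa)'(z)|\le\int_{I_\kappa}\frac{dt}{(z-t)^2}.
$$

So the functions $\log\theta_\kappa$ with $\kappa\ne\mu$ have combined total variation at most $2/n$ on $I_\mu$. With (B.2), this proves the bounds on $\vartheta$.

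We claim that

$$
\Gamma_{\mu\nu}\le C\gamma_{\mu\nu}^{-5/4}. \tag{B.3}
$$

Let $D$ be the distance between the two windows, and let $\ell=\frac12\min(D,|I_\mu|)$. Let $x\in I_\mu$ be at distance $\ell$ from the end that faces $I_\nu$, and let $x'$ be the nearer end of $I_\nu$. Then $|x-x'|\le3D/2$. By the variation bound, replacing $c_\mu,c_\nu$ with $x,x'$ changes $\Gamma_{\mu\nu}$ by a bounded factor. Let $\rho$ be the distance from $x$ to the gap $\kappa$, and estimate $\log(\theta_\kappa(x)/\theta_\kappa(x'))$ in three cases.

1. If $\rho>3D$, it is at most the integral of $3D/(t-x)^2$ over the gap. These terms sum to at most $2$.
2. If $\rho\le3D$ and $g_\kappa\le3D$, then by (B.1) it is at most the integral of $1/|t-x|$ over the gap. If moreover $g_\kappa\le\rho$, it is at most a quarter of this integral.
3. If $\rho\le3D<g_\kappa$, then by (B.1) it is at most $C+\log(3D/\rho)$. This is at most $C$ plus the integral of $1/|t-x|$ over the part of the gap within $3D$ of $x$. There are at most two such gaps.

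By the second property of a sparse family, all gaps on one side of $x$ have $g_\kappa\le\rho$. Hence $\log\Gamma_{\mu\nu}\le C+\frac54\log(6D/\ell)$. Since $D/\ell\le2/\gamma_{\mu\nu}$, this proves (B.3).

On $I$ the function $\theta_\nu$ is monotone and at least one, so $\theta_\nu(c_\mu)\le\theta_\nu(l)\theta_\nu(l')$. With $\gamma'=\gamma(I,[a_\nu,b_\nu])\le\gamma_{\mu\nu}$, a direct computation gives

$$
g_\nu^2\,\lambda(c_\nu)^2\,\theta_\nu(l)\theta_\nu(l')=\frac{\gamma'^2}{1-\gamma'} .
$$

Combining this with (B.3),

$$
\sum_{\nu\ne\mu}\omega_\nu^2\,\lambda(c_\nu)^2\,\theta_\mu(c_\nu)\le C\sum_{\nu\ne\mu}\gamma_{\mu\nu}^{3/4}\le\frac Cn. \tag{B.4}
$$

Finally, $\sum_\nu\eta_\nu(c_\nu;H)^2\le3\|H\|^2$. The first bound in (16) now follows from (B.2), (B.4) and Cauchy–Schwarz.

For the second, note that $1+g/|w-c_\nu|\le y(w)$ for every $w\in I$. If $w\in[a,b]$, this quantity is also at most $4\theta_\mu(c_\nu)$, by (B.1). So whenever $w\in[a,b]$ or $y(w)\le2$, it is at most $2\sqrt{y(w)\theta_\mu(c_\nu)}$. The second inequality in (B.2), together with (B.4), completes the proof.

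## Appendix C

We give the example for the converse in Theorem 1. Let $k=\lfloor K/2\rfloor\ge2$ and $Q(x)=\prod_{j=1}^k(x-j)$. Let $L_1,\dots,L_k$ be the Lagrange polynomials of the nodes $1,\dots,k$. Choose integers $N_j\ge2$ with sum $N$, and take

$$
F=e^{-\lambda U},\qquad U=\sum_iQ(x_i)^2+\sum_{j=1}^k\Big(\sum_iL_j(x_i)-N_j\Big)^2 .
$$

This potential depends only on $p_1,\dots,p_{2k}$. It contains only single traces and products of two traces, so it belongs to the class studied in [3].

The function $U$ grows polynomially at infinity. It vanishes only when exactly $N_j$ eigenvalues sit at each node $j$. As $\lambda\to\infty$ with $N$ fixed, the ensemble therefore concentrates at that configuration.

At each of the $k-1$ indices $i=N_1+\dots+N_j$ with $j<k$, the ratio $g_{i-1}/g_i$ tends to zero in probability. Under $\mathbb S_\beta$ this ratio is almost surely positive. Hence, for $\varepsilon$ small depending only on $\beta$ and for $\lambda$ large, all $k-1$ indices are exceptional. ∎
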